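# Optimal sensor placement under finite-energy perturbations of the flow: The sharp order of differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the trace-class solution of the filtering Riccati equation for a convection-diffusion process depends on the stationary incompressible velocity field. The domain is bounded and Lipschitz, of dimension $\ell=2,3$, with mixed boundary conditions. The field is measured in $L^p$ and the solution in $L^1(0,T;\mathscr I_1)$. For $\ell=3$, the dependence is of class $C^{k-1,1}$ for all data if and only if $p\ge\max\{2,3k/(k+1)\}$. For $\ell=2$ the condition is $p\ge2$, where the case $p=2$, $k\ge3$ assumes finitely many Dirichlet arcs. In particular, the solution is Fréchet differentiable at every finite-energy flow, with bounds independent of the flow. We deduce that robust sensor placement problems have solutions for finite-energy perturbations. For continuously differentiable sensors and strictly convex symmetric perturbation sets, we determine where the worst-case sensitivity is differentiable in the sensor locations.

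## 1 Introduction

Sensors that monitor a temperature or a contaminant are placed on the basis of a computed flow, and the actual flow differs from the computed one. A robust design must therefore control how the estimation error reacts to a change of the velocity field. The answer depends on the norm in which the change is measured, and the physically natural one is the kinetic energy.

The trace of the Kalman-Bucy error covariance was used as a placement criterion by Bensoussan [1]. Burns and Rautenberg [2, 3] developed the theory of the Riccati equation in the trace class $\mathscr I_1$; see also [4, 17]. Hintermüller, Rautenberg, Mohammadi and Kanitsar [11] added a worst-case sensitivity $J_2$ to the criterion. They proved that the covariance, as an element of $C([0,T];\mathscr I_1)$, is Fréchet differentiable at the zero perturbation ([11, Theorem 10]). Their perturbations are bounded and either belong to $H^1$ or, in the plane, are harmonic gradients. They deduced the existence of optimal locations ([11, Theorem 11]) and asked whether $J_2$ is differentiable.

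The closest later result known to us is due to Guth, Kritzer and Kunisch [10]. It gives analytic parameter dependence of Riccati feedback laws when the perturbations of the generator are bounded from the energy space to its dual. On the Lebesgue scale this requires $p\ge\ell$, which excludes finite-energy flows in three dimensions. For such flows, uniqueness in the stationary equation is due to Zhikov [18]. Filonov and Shilkin [8] obtain elliptic stability from duality and a maximum estimate independent of the drift, and our first-order bound is a parabolic version of that argument. Stability in transport distances is studied in [14].

This paper determines the order of differentiability on the whole Lebesgue scale. The covariance is of class $C^{k-1,1}$ from solenoidal $L^p$ fields into $L^1(0,T;\mathscr I_1)$, for all data, exactly when

$$
p\ge2\quad(\ell=2),\qquad\qquad p\ge\max\Big\{2,\frac{3k}{k+1}\Big\}\quad(\ell=3). \tag{1}
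$$

For $\ell=p=2$ and $k\ge3$ we assume that the Dirichlet boundary consists of finitely many arcs. The bounds are global and independent of the flow. For $p\ge\ell$ they hold in $C([0,T];\mathscr I_1)$, which contains [11, Theorem 10]. For $p<\ell$ a weight at $t=0$ is unavoidable, and we find its optimal exponent for the first derivative. We also answer the question about $J_2$: for $C^1$ sensors and strictly convex symmetric perturbation sets it is $C^1$ where it is positive, and it can have corners where it vanishes.

Section 2 states the problem and Section 3 introduces the flows and their semigroups. Section 4 contains the main result, Theorem 10, and its converse, Theorem 12. Section 5 treats the optimization problem.

## 2 Problem Formulation

Let $\Omega\subset\mathbb R^\ell$, $\ell\in\{2,3\}$, be a bounded connected Lipschitz domain. Let $\partial\Omega_D\subset\partial\Omega$ be closed and of positive surface measure, and let $\partial\Omega_N:=\partial\Omega\setminus\partial\Omega_D$ be the wall. Given $\alpha>0$ and a velocity field $\mathbf b$, the noise-free process is

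$$
\partial_tu+\mathbf b\cdot\nabla u-\alpha\Delta u=0,\qquad u=0\ \text{ on }\partial\Omega_D,\qquad \partial_{\mathbf n}u=0\ \text{ on }\partial\Omega_N. \tag{2}
$$

Its semigroup on $L^2(\Omega)$ is denoted by $S_{\mathbf b}(t)$. The error covariance $\Sigma=\Sigma(\mathbf b,G)$ of the filter solves

$$
\Sigma(t)=S_{\mathbf b}(t)\Sigma_0S_{\mathbf b}(t)^*+\int_0^tS_{\mathbf b}(t-s)(F-\Sigma G\Sigma)(s)S_{\mathbf b}(t-s)^*\,ds,\qquad t\in[0,T]. \tag{R}
$$

Here $F$ is the covariance of the process noise. For sensors at $\hat x$ with output map $C_{\hat x}$ and noise covariance $R_1$, one has $G=G_{\hat x}:=C_{\hat x}^*R_1^{-1}C_{\hat x}$. We write $\Sigma(\mathbf b)$ when $G$ is fixed. Let $\mathscr G$ be the space of self-adjoint-valued functions in $L^\infty(0,T;\mathscr L(L^2(\Omega)))$.

**Assumption 1.** *The data $\Sigma_0\in\mathscr I_1$, $F\in L^1(0,T;\mathscr I_1)$ and $G\in\mathscr G$ are non-negative.*

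Put $\mathcal J(\mathbf b,G):=\int_0^T\operatorname{Tr}\Sigma(\mathbf b,G)(t)\,dt$. For a baseline flow $\mathbf v$, a set $\mathcal U$ of perturbations and a set $\Gamma_{\rm ad}$ of locations, the problem of [11] reads as follows.

**Problem $(\mathbb P)$.** *Given $\lambda\in[0,1]$, minimize $\lambda J_1+(1-\lambda)J_2$ over $\Gamma_{\rm ad}$, where*

$$
J_1(\hat x):=\mathcal J(\mathbf v,G_{\hat x}),\qquad J_2(\hat x):=\sup_{\mathbf h\in\mathcal U}D_{\mathbf b}\mathcal J(\mathbf v,G_{\hat x})\mathbf h .
$$

We also consider the full worst case $J_{\rm wc}(\hat x):=\sup_{\mathbf h\in\mathcal U}\mathcal J(\mathbf v+\mathbf h,G_{\hat x})$.

### 2.1 Trace class operators

We write $|\cdot|_r$ for the $L^r$ norm, $(\cdot,\cdot)$ for the $L^2$ product and $\|\cdot\|$ for the operator norm on $L^2(\Omega)$. Operators act on complex $L^2(\Omega)$. The semigroups are real, so we estimate them on real functions. Derivatives are taken over $\mathbb R$.

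Let $\mathscr S$ be the Banach space of strongly continuous maps $[0,T]\to\mathscr L(L^2(\Omega))$, with the supremum norm. For $S_1,S_2\in\mathscr S$ and $X\in\mathscr I_1$,

$$
|S_1(t)XS_2(t)^*|_{\mathscr I_1}\le\|S_1(t)\|\,\|S_2(t)\|\,|X|_{\mathscr I_1}.
$$

Moreover $t\mapsto S_1(t)XS_2(t)^*$ is continuous in $\mathscr I_1$, by density of the finite rank operators.

By [3], for any $C_0$-semigroup and any data satisfying Assumption 1, equation (R) has a unique solution in $C([0,T];\mathscr I_1)$, and this solution is non-negative. For a contraction semigroup, taking traces and using $\Sigma G\Sigma\ge0$ gives

$$
|\Sigma(t)|_{\mathscr I_1}\le|\Sigma_0|_{\mathscr I_1}+|F|_{L^1(0,T;\mathscr I_1)}. \tag{3}
$$

## 3 Semigroup Setting

### 3.1 The perturbation spaces

Let $E$ consist of the restrictions to $\Omega$ of functions in $C_c^\infty(\mathbb R^\ell\setminus\partial\Omega_D)$. Let $V$ be its closure in $H^1(\Omega)$, normed by $|\nabla\cdot|_2$. We work first with the Banach space

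$$
\mathcal B:=\{\mathbf b\in L^4(\Omega)^\ell:\ (\mathbf b,\nabla\varphi)=0\ \text{ for all }\varphi\in V\}.
$$

Its elements are solenoidal and tangent to the wall, while flow through $\partial\Omega_D$ is allowed. It contains the Navier-Stokes baseline of [11], and the bounded perturbation spaces used there embed continuously in it.

For $1\le p\le4$, let $\mathbf L^p_\sigma$ be the closure of $\mathcal B$ in $L^p(\Omega)^\ell$. Larger exponents only give weaker statements.

If $V$ contains every $H^1$ function with zero trace on $\partial\Omega_D$, then $\mathbf L^2_\sigma=(\nabla V)^\perp$, the space of all such flows of finite energy. Indeed, by Hahn-Banach, an $L^2$ field orthogonal to $\mathcal B$ lies in the $L^{4/3}$-closure of $\nabla V$. It thus equals $\nabla\varphi$ for some $\varphi\in W^{1,4/3}(\Omega)\subset L^2(\Omega)$ vanishing on $\partial\Omega_D$, and then $\varphi\in V$.

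**Lemma 1.** *Let $\mathbf b\in\mathcal B$ and $u,z\in V$. If $\Phi\in C^1(\mathbb R^2)$ satisfies $\Phi(0)=0$ and $|\nabla\Phi(y)|\le C|y|$, then $(\mathbf b,\nabla[\Phi(u,z)])=0$. In particular, $(\mathbf b\cdot\nabla u,z)=-(\mathbf b\cdot\nabla z,u)$ and*

$$
|(\mathbf b\cdot\nabla u,z)|\le\frac32\int_\Omega|\mathbf b|\big(|u||\nabla u|+|z||\nabla z|\big)\,dx. \tag{4}
$$

*Proof.* For $u,z\in E$ we have $\Phi(u,z)\in V$, so the identity holds. It extends to $V$ because $(u,z)\mapsto\nabla[\Phi(u,z)]$ is continuous from $V^2$ to $L^{4/3}$. The choice $\Phi=uz$ gives skew-symmetry. For $\Phi=uz^3/(u^2+z^2)$ we compute

$$
z-\Phi_u=\frac{u^2z(u^2+3z^2)}{(u^2+z^2)^2},\qquad \Phi_z=\frac{uz^2(3u^2+z^2)}{(u^2+z^2)^2}.
$$

These are bounded by $\frac32|u|$ and $\frac32|z|$, respectively. Subtracting $\nabla[\Phi(u,z)]$ from $z\nabla u$ proves (4). □

Define $P(\mathbf h)\in\mathscr L(V,V^*)$ by $\langle P(\mathbf h)u,z\rangle:=(\mathbf h\cdot\nabla u,z)$. One endpoint case needs the following condition.

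**(A)** $\partial\Omega_D$ is a finite union of non-degenerate closed arcs and components of $\partial\Omega$.

**Lemma 2.** *Suppose that $p>\ell$, or $p=\ell=3$, or that $p=\ell=2$ and (A) holds. Then $|P(\mathbf h)|_{\mathscr L(V,V^*)}\le C|\mathbf h|_p$ for all $\mathbf h\in\mathcal B$.*

*Proof.* The first two cases follow from the Hölder and Sobolev inequalities. For the third we use three known facts.

- By [5], $|\int_{\mathbb R^2}(\nabla^\perp\psi\cdot\nabla u)z|\le C|\nabla\psi|_2|\nabla u|_2|\nabla z|_2$ for $\psi,u,z\in H^1(\mathbb R^2)$ with $z$ bounded.
- A solenoidal field with zero flux through each component of $\partial\Omega$ equals $\nabla^\perp\psi$ with $\psi\in H^1(\Omega)$; see [9, Theorem I.3.1].
- If $w\in H^1(\Omega)$ vanishes on a finite union $\Gamma$ of boundary arcs, then $|w/\operatorname{dist}(\cdot,\Gamma)|_2\le C|w|_{H^1}$; see [7].

For a field in $\mathcal B$, the stream function is constant on each of the finitely many components of the wall. Hence finitely many $L^2$-continuous linear conditions ensure that $\mathbf h=\nabla^\perp\psi$, with $\psi=0$ on the wall and $|\psi|_{H^1}\le C|\mathbf h|_2$. On a finite-dimensional complement in $\mathcal B$ the $L^2$ and $L^4$ norms are equivalent. So we may assume that $\mathbf h$ has this form, and that $u,z\in E$.

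Let $d_D,d_N$ be the distances to the two parts of the boundary. Put $\vartheta:=d_D/(d_D+d_N)$, or $\vartheta:=0$ if there is no wall. Set $\chi_1:=\min(2\vartheta,1)$ and $\chi_2:=\min(2-2\vartheta,1)$. Since $|\nabla\vartheta|\le1/(d_D+d_N)$, the third fact shows that $\chi_1\psi$ and $\chi_2z$ lie in $H^1_0(\Omega)$, with norms at most $C|\psi|_{H^1}$ and $C|z|_{H^1}$. As $\chi_2=1$ wherever $\chi_1\neq1$,

$$
(\mathbf h\cdot\nabla u,z)=\big(\nabla^\perp(\chi_1\psi)\cdot\nabla u,z\big)+\big(\nabla^\perp((1-\chi_1)\psi)\cdot\nabla u,\chi_2z\big).
$$

In each term, extend the $H_0^1$ factor by zero and the other two by an extension operator that is bounded on $H^1$ and $L^\infty$. The first fact concludes the proof. □

### 3.2 The semigroup and its expansion

For $\mathbf b\in\mathcal B$, define $A_{\mathbf b}\in\mathscr L(V,V^*)$ by $\langle A_{\mathbf b}u,z\rangle:=\alpha(\nabla u,\nabla z)+(\mathbf b\cdot\nabla u,z)$. By Lemma 1, $\langle A_{\mathbf b}u,u\rangle=\alpha|\nabla u|_2^2$. Hence $-A_{\mathbf b}$ generates a contraction semigroup $S_{\mathbf b}(t)$, with $S_{\mathbf b}(t)^*=S_{-\mathbf b}(t)$.

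Testing with $(\pm u-L)_+$ for $L\geq0$ shows that $S_{\mathbf b}(t)$ is contractive on $L^\infty$. By duality and interpolation it is contractive on every $L^r$. The energy identity and Nash's argument [13], based on $|u|_2^{1+2/\ell}\le C|\nabla u|_2|u|_1^{2/\ell}$, give

$$
2\alpha\int_0^t|\nabla S_{\mathbf b}(\tau)\phi|_2^2\,d\tau\le|\phi|_2^2,\qquad
|S_{\mathbf b}(t)\phi|_r\le Ct^{-\frac\ell2(\frac12-\frac1r)}|\phi|_2\quad(2\le r\le\infty). \tag{5}
$$

The drift drops out of these computations, so $C$ does not depend on $\mathbf b$.

Given $\mathbf b,\mathbf h\in\mathcal B$ and $\phi\in L^2(\Omega)$, put $u_0:=S_{\mathbf b}(\cdot)\phi$. For $j\ge1$, let $u_j$ be the weak solution of

$$
u_j'+A_{\mathbf b}u_j=-P(\mathbf h)u_{j-1},\qquad u_j(0)=0,
$$

and write $S^{(j)}(t)\phi:=u_j(t)$. Let $z_j$ be defined in the same way from $(-\mathbf b,-\mathbf h,\psi)$.

**Proposition 3.** *The map $\mathcal B\ni\mathbf b\mapsto S_{\mathbf b}\in\mathscr S$ is analytic, and $S_{\mathbf b+\mathbf h}=\sum_jS^{(j)}$ for small $\mathbf h$. For all $\mathbf b,\mathbf h\in\mathcal B$ we have $z_j(t)=S^{(j)}(t)^*\psi$ and*

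$$
\|S^{(j)}(t)\|\le\big(|P(\mathbf h)|_{\mathscr L(V,V^*)}/\alpha\big)^j, \tag{6}
$$

$$
S^{(j)}(2t)=\sum_{i=0}^jS^{(i)}(t)S^{(j-i)}(t), \tag{7}
$$

$$
(S^{(m+n+1)}(t)\phi,\psi)=-\int_0^t\big(\mathbf h\cdot\nabla u_m(\tau),z_n(t-\tau)\big)\,d\tau\qquad(m,n\ge0). \tag{8}
$$

*Proof.* The energy estimate gives

$$
|u_j(t)|_2^2+\alpha\int_0^t|\nabla u_j|_2^2\le\alpha^{-1}|P(\mathbf h)|_{\mathscr L(V,V^*)}^2\int_0^t|\nabla u_{j-1}|_2^2 .
$$

This proves (6). If $|P(\mathbf h)|_{\mathscr L(V,V^*)}<\alpha$, it also shows that $\sum_ju_j$ converges in $C([0,T];L^2)\cap L^2(0,T;V)$, and the sum solves (2) for $\mathbf b+\mathbf h$. Comparing coefficients in the adjoint relation and in the semigroup law gives the formula for $z_j$ and (7).

Denote the right-hand side of (8) by $I_{m,n}$. With $u_{-1}=z_{-1}=0$, skew-symmetry yields

$$
\frac d{d\tau}\big(u_m(\tau),z_n(t-\tau)\big)=-(\mathbf h\cdot\nabla u_{m-1},z_n)+(\mathbf h\cdot\nabla u_m,z_{n-1}).
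$$

Integration gives $(u_m(t),\psi)=I_{m-1,0}$ and $I_{m-1,n}=I_{m,n-1}$ for $m,n\ge1$. This is (8). □

## 4 Sensitivity Analysis

**Definition 4.** *A pair $(p,k)$, with $p\le4$ and $k\ge1$ an integer, is admissible if (1) holds and, in the case $\ell=p=2$, $k\ge3$, also (A) holds. We put*

$$
\gamma:=\max\Big\{0,\frac{\ell}{2p}-\frac12\Big\}.
$$

For admissible pairs, $k\gamma\le1/2$. In Sections 4.1 and 4.2 the pair $(p,k)$ is admissible, and constants never depend on $\mathbf b$ or $\mathbf h$.

### 4.1 Sensitivity of $\mathbf b\mapsto S_{\mathbf b}(t)$

We aim to bound $S^{(j)}$ in terms of $|\mathbf h|_p$. When Lemma 2 applies, (6) does this. The remaining cases are

$$
\ell=3,\ \ 2\le p<3,\qquad\text{or}\qquad \ell=p=2,\ \ k\le2. \tag{9}
$$

In these cases define $q\in[6,\infty]$ by $1/p+1/q=1/2$, and put

$$
N_t(\psi):=\sup_{q\le r\le\infty}t^{\frac\ell2(\frac12-\frac1r)}|\psi|_r .
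$$

The smallest exponent of $t$ here is $\frac12+\gamma$. Together with (5) and contractivity, this gives, for $0<\theta\le1$,

$$
N_{\theta t}(\psi)\le\theta^{\frac12+\gamma}N_t(\psi),\qquad N_t(S_{\mathbf b}(\tau)\psi)\le N_t(\psi),\qquad N_t(S_{\mathbf b}(t)\psi)\le C|\psi|_2. \tag{10}
$$

For $\ell=3$ we also put $\delta:=1/p-1/3=2\gamma/3$. The first lemma uses the classical method of power test functions [16].

**Lemma 5.** *Let $\ell=3$, $2\le p<3$, $2\le s<\infty$ and $1/\rho:=1/(3s)-\delta\ge0$. Let $|\mathbf h|_p\le1$ and $y\in L^2(0,t;V)$. If $w'+A_{\mathbf b}w=-P(\mathbf h)y$ and $w(0)=0$, then*

$$
\int_0^t\Big(|w|_{3s}^s+\int_\Omega|w|^{s-2}|\nabla w|^2dx\Big)d\tau\le C\int_0^t|y|_\rho^s\,d\tau .
$$

*Proof.* For $L>0$, let $\beta,\theta,\Theta$ vanish at zero and satisfy

$$
\beta'(\xi)=\min(|\xi|,L)^{s/2-1},\qquad\theta'=(\beta')^2,\qquad\Theta'=\theta .
$$

Then $\Theta\ge0$ and $\beta'\le C|\beta|^{1-2/s}$, with $C$ independent of $L$. Test the equation with $\theta(w)$. By Lemma 1 the term with $\mathbf b$ vanishes, and

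$$
\frac d{d\tau}\int_\Omega\Theta(w)+\alpha|\nabla\beta(w)|_2^2=\int_\Omega y\,\beta'(w)\,\mathbf h\cdot\nabla\beta(w)\le C|y|_\rho\,|\beta(w)|_6^{1-2/s}\,|\nabla\beta(w)|_2 .
$$

Here we used $\frac1\rho+\frac1p+\frac16(1-\frac2s)+\frac12=1$. By the Sobolev and Young inequalities, the right-hand side is at most $\frac\alpha2|\nabla\beta(w)|_2^2+C|y|_\rho^s$. Integrate in time, apply the Sobolev inequality to $\beta(w)$, and let $L\to\infty$. □

The next lemma splits a term of order $j$ into two halves by means of (8). For odd $j$, inequality (4) is what allows us to reach the endpoint exponent.

**Lemma 6.** *In the cases (9), let $2\le j\le k$, $|\mathbf h|_p\le1$ and $\phi,\psi\in L^\infty(\Omega)$. Then*

$$
|(S^{(j)}(t)\phi,\psi)|\le Ct^{-j\gamma}N_t(\phi)N_t(\psi).
$$

*Proof.* If $\ell=p=2$, then $j=2$ and $q=\infty$. The energy estimate gives $\alpha^2\int_0^t|\nabla u_1|_2^2\le\int_0^t|\mathbf hu_0|_2^2\le t|\phi|_\infty^2$. By (8) with $(m,n)=(1,0)$, the left-hand side is at most $Ct|\phi|_\infty|\psi|_\infty$, as claimed.

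Let $\ell=3$, so that $j\delta\le1/3$. Put $m:=\lfloor j/2\rfloor$ and

$$
\frac1{r_i}:=\frac16-\Big(\frac j2-i\Big)\delta,\qquad s_i:=\frac{r_i}3\qquad(0\le i\le m).
$$

Then $q\le r_0\le\infty$ and $s_0>s_1>\dots>s_m\ge2$. Since $3(\frac12-\frac1{r_0})=1+j\gamma$, it suffices to prove the bound $Ct$ when $|\phi|_{r_0}=|\psi|_{r_0}=1$.

We have $|u_0(\tau)|_{r_0}\le1$. Apply Lemma 5 successively with $s=s_i$ and $\rho=r_{i-1}$, using Hölder's inequality in time at each step. This yields

$$
\int_0^t\Big(|u_i|_{r_i}^{s_i}+\int_\Omega|u_i|^{s_i-2}|\nabla u_i|^2dx\Big)d\tau\le Ct\qquad(1\le i\le m). \tag{11}
$$

The same bounds hold for the $z_i$.

If $j=2m$, then $s_m=2$ and $r_{m-1}=q$. By (8) and (11),

$$
|(S^{(j)}(t)\phi,\psi)|\le\int_0^t|\nabla u_m(\tau)|_2\,|z_{m-1}(t-\tau)|_q\,d\tau\le Ct .
$$

If $j=2m+1$, then $\delta\le1/9$ and $s:=s_m=2/(1-3\delta)\in(2,3]$. By (8) with $n=m$ and by (4), it is enough to bound $\int_0^t\int_\Omega|\mathbf h||w||\nabla w|$ for $w=u_m$ and $w=z_m$. Since $\frac1p+\frac{2-s/2}{3s}+\frac12=1$,

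$$
\int_\Omega|\mathbf h||w||\nabla w|\le|w|_{3s}^{2-s/2}\,\big||w|^{s/2-1}\nabla w\big|_2\le|w|_{3s}^{4-s}+\int_\Omega|w|^{s-2}|\nabla w|^2 .
$$

As $0<4-s\le s$, the time integral is at most $Ct$ by (11). □

A dyadic decomposition in time now removes the boundedness of $\phi$ and $\psi$.

**Theorem 7.** *For all $\mathbf b,\mathbf h\in\mathcal B$, $t>0$ and $0\le j\le k$,*

$$
\|S^{(j)}(t)\|\le Ct^{-j\gamma}|\mathbf h|_p^j. \tag{12}
$$

*Proof.* We may assume (9) and $|\mathbf h|_p\le1$. The case $j=0$ is contractivity. For $j\ge1$ we prove (12) by induction, for all $\mathbf b$ and $\mathbf h$ at once, together with

$$
|(S^{(j)}(t)\phi,\psi)|\le Ct^{-j\gamma}|\phi|_2N_t(\psi)\qquad(\phi\in L^2,\ \psi\in L^\infty). \tag{13}
$$

For $j=1$, formulas (8) and (5) bound the left-hand side of (13) by $Ct^{1/2}|\phi|_2|\psi|_q$, which suffices.

Let $j\ge2$, $S:=S_{\mathbf b}$ and $\tau_n:=2^{-n}t$. The operators $S(t-\tau_n)S^{(j)}(\tau_n)$ equal $S^{(j)}(t)$ for $n=0$ and tend strongly to zero as $n\to\infty$. Telescoping with (7) gives

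$$
(S^{(j)}(t)\phi,\psi)=\sum_{n\ge1}\sum_{i=1}^j\Big(S^{(i)}(\tau_n)S^{(j-i)}(\tau_n)\phi,\ S(t-2\tau_n)^*\psi\Big).
$$

For $i<j$ use (13) at order $i$ and (12) at order $j-i$. For $i=j$ use Lemma 6. In view of (10), each term is at most

$$
C\tau_n^{-j\gamma}|\phi|_2N_{\tau_n}(\psi)\le C\,2^{-n(\frac12-(j-1)\gamma)}\,t^{-j\gamma}|\phi|_2N_t(\psi).
$$

Since $(j-1)\gamma<1/2$, the series converges, and (13) follows.

Now (13) and (10) give $\|S(t)S^{(j)}(t)\|\le Ct^{-j\gamma}$. Applying this to $(-\mathbf b,-\mathbf h)$ and taking adjoints gives the same bound for $S^{(j)}(t)S(t)$. The remaining terms in (7) are covered by the induction hypothesis. This proves (12) at order $j$. □

**Corollary 8.** *For each $t>0$, the map $\mathbf b\mapsto S_{\mathbf b}(t)$ has a unique extension to $\mathbf L^2_\sigma$ that is continuous in the operator norm. For $\mathbf b\in\mathbf L^2_\sigma$, the extension is a $C_0$-semigroup of contractions whose orbits are weak solutions of (2).*

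*Proof.* Integrating (12), with $p=2$ and $j=1$, along a segment gives

$$
\|S_{\mathbf b}(t)-S_{\mathbf b'}(t)\|\le Ct^{-(\ell-2)/4}|\mathbf b-\mathbf b'|_2 .
$$

So the extension exists and is a semigroup of contractions. By (5), approximating orbits converge weakly in $L^2(0,t;V)$. Hence $u=S_{\mathbf b}(\cdot)\phi$ satisfies

$$
(u(t)-\phi,\varphi)+\int_0^t\big[\alpha(\nabla u,\nabla\varphi)+(\mathbf b\cdot\nabla u,\varphi)\big]\,d\tau=0\qquad\text{for all }\varphi\in V\cap L^\infty .
$$

Thus $u(t)\rightharpoonup\phi$ as $t\to0$. The convergence is strong because $|u(t)|_2\le|\phi|_2$. □

### 4.2 Sensitivity of the solution to the Riccati equation

By Corollary 8, $\Sigma(\mathbf b,G)$ is defined for all $\mathbf b\in\mathbf L^2_\sigma$. From now on, constants may also depend on $T$ and on upper bounds for the norms in Assumption 1. Put

$$
\omega(t):=t^{-k\gamma}+\int_0^t(t-s)^{-k\gamma}|F(s)|_{\mathscr I_1}\,ds .
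$$

This weight is integrable and bounded below by a positive constant. If $F$ is bounded, then $\omega(t)\le Ct^{-k\gamma}$.

Let $Y$ be the completion of $C([0,T];\mathscr I_1)$ in the norm $\operatorname{ess\,sup}_t|\Pi(t)|_{\mathscr I_1}/\omega(t)$. It embeds in $L^1(0,T;\mathscr I_1)$, and it equals $C([0,T];\mathscr I_1)$ when $p\ge\ell$.

**Lemma 9.** *The solution of (R) is an analytic map from $\mathcal B\times\mathscr G$ into $C([0,T];\mathscr I_1)$ near every $(\mathbf b,G)$ with $G\ge0$. At such points, for $0\le j\le k$ and $m\ge0$,*

$$
\big|D_{\mathbf b}^jD_G^m\Sigma[\mathbf h_1,\dots,\mathbf h_j,H_1,\dots,H_m](t)\big|_{\mathscr I_1}\le C_m\,\omega(t)^{j/k}\prod_{i=1}^j|\mathbf h_i|_p\prod_{i=1}^m|H_i|_{\mathscr G}. \tag{14}
$$

*Proof.* The difference of the two sides of (R) is a continuous polynomial in $(S,G,\Sigma)\in\mathscr S\times\mathscr G\times C([0,T];\mathscr I_1)$. Its derivative in $\Sigma$ is the identity plus a Volterra operator whose $n$-th power has norm at most $C^n/n!$, so it is invertible. Solutions are unique by Gronwall's inequality. Analyticity therefore follows from Proposition 3 and the implicit function theorem.

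Let $|\mathbf h|_p\le1$ and $|H|_{\mathscr G}\le1$. Denote by $\Sigma^{j,m}$ the coefficient of $\sigma^j\tau^m$ in $\Sigma(\mathbf b+\sigma\mathbf h,G+\tau H)$, and by $Q^{j,m}$ the corresponding coefficient of the quadratic term $\Sigma(G+\tau H)\Sigma$. By polarization it suffices to prove

$$
|\Sigma^{j,m}(t)|_{\mathscr I_1}\le C\omega(t)^{j/k}.
$$

We use induction on $j+m$, starting from (3).

Put $\mathcal T_i(t)X:=\sum_{n=0}^iS^{(n)}(t)XS^{(i-n)}(t)^*$. By Theorem 7, $|\mathcal T_i(t)X|_{\mathscr I_1}\le Ct^{-i\gamma}|X|_{\mathscr I_1}$. Comparing coefficients in (R) gives

$$
\Sigma^{j,m}(t)=\mathbf 1_{\{m=0\}}\Big[\mathcal T_j(t)\Sigma_0+\int_0^t\mathcal T_j(t-s)F(s)\,ds\Big]-\sum_{i=0}^j\int_0^t\mathcal T_i(t-s)Q^{j-i,m}(s)\,ds .
$$

By Hölder's inequality, the bracket has norm at most $C\omega(t)^{j/k}$. The induction hypothesis gives

$$
|Q^{j-i,m}|_{\mathscr I_1}\le C\omega^{(j-i)/k}\quad(i\ge1),\qquad |Q^{j,m}|_{\mathscr I_1}\le C|\Sigma^{j,m}|_{\mathscr I_1}+C\omega^{j/k}.
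$$

Since $s^{-k\gamma}$ and $\omega$ are integrable and $j\le k$, Hölder's inequality also gives $\int_0^t(t-s)^{-i\gamma}\omega(s)^{(j-i)/k}ds\le C$. Therefore

$$
|\Sigma^{j,m}(t)|_{\mathscr I_1}\le C\omega(t)^{j/k}+C\int_0^t|\Sigma^{j,m}(s)|_{\mathscr I_1}\,ds ,
$$

and Gronwall's inequality completes the induction. □

We arrive at the main result.

**Theorem 10.** *Let $(p,k)$ be admissible and let Assumption 1 hold. Then $\mathbf L^p_\sigma\ni\mathbf b\mapsto\Sigma(\mathbf b)\in Y$ is of class $C^{k-1,1}$. For $0\le j\le k-1$, all $\mathbf b,\mathbf b',\mathbf h_i\in\mathbf L^p_\sigma$ and a.e. $t$,*

$$
\big|\big(D^j\Sigma(\mathbf b)-D^j\Sigma(\mathbf b')\big)[\mathbf h_1,\dots,\mathbf h_j](t)\big|_{\mathscr I_1}\le C\omega(t)^{\frac{j+1}k}|\mathbf b-\mathbf b'|_p\prod_{i=1}^j|\mathbf h_i|_p . \tag{15}
$$

*In particular:*

*(a) The map is Fréchet differentiable from $\mathbf L^2_\sigma$ into $L^1(0,T;\mathscr I_1)$ at every point, and*

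$$
|\Sigma(\mathbf b+\mathbf h)-\Sigma(\mathbf b)-D\Sigma(\mathbf b)\mathbf h|_{L^1(0,T;\mathscr I_1)}\le C|\mathbf h|_2^2\qquad\text{for all }\mathbf b,\mathbf h\in\mathbf L^2_\sigma. \tag{16}
$$

*(b) If $p\ge\ell$, with (A) when $p=\ell=2$, the map is $C^\infty$ from $\mathbf L^p_\sigma$ into $C([0,T];\mathscr I_1)$, and each derivative is globally bounded.*

*Proof.* On $\mathcal B$, estimate (15) follows by integrating (14) along a segment. So each $D^j\Sigma$ with $j\le k-1$ extends to a Lipschitz map from $\mathbf L^p_\sigma$ into the bounded $j$-linear maps on $\mathbf L^p_\sigma$ with values in $Y$. The extensions satisfy (15).

For $j\le k-2$, Taylor's formula and (14) give on $\mathcal B$, in the norm of multilinear maps,

$$
|D^j\Sigma(\mathbf b+\mathbf h)-D^j\Sigma(\mathbf b)-D^{j+1}\Sigma(\mathbf b)\mathbf h|\le C|\mathbf h|_p^2 .
$$

This inequality passes to the limit. Hence each extension is the Fréchet derivative of the preceding one.

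It remains to show that the extension of $\Sigma$ solves (R). Let $\mathbf b_n\in\mathcal B$ tend to $\mathbf b$ in $L^p$. Insert $\Sigma(\mathbf b)$ into the right-hand side of (R), once with $S_{\mathbf b_n}$ and once with $S_{\mathbf b}$, and let $e_n(t)$ be the trace norm of the difference. By Corollary 8, the $e_n$ are uniformly bounded and tend to zero pointwise. By (3),

$$
|(\Sigma(\mathbf b_n)-\Sigma(\mathbf b))(t)|_{\mathscr I_1}\le e_n(t)+C\int_0^t|(\Sigma(\mathbf b_n)-\Sigma(\mathbf b))(s)|_{\mathscr I_1}\,ds .
$$

Gronwall's inequality gives $\Sigma(\mathbf b_n)(t)\to\Sigma(\mathbf b)(t)$ for every $t$, as required.

Part (a) is the case $p=k=2$. In part (b), $\gamma=0$ and every $k$ is admissible. □

### 4.3 Optimality of the exponents

The counterexamples use flows homogeneous of degree $-1$ around a point or a line. Homogeneous solutions with small exponents go back to Meyers [12]. As in [15], we represent the flows by skew-symmetric matrices, with $(\operatorname{div}\Psi)_i=\sum_j\partial_j\Psi_{ij}$.

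**Lemma 11.** *Let $d\in\{2,3\}$ and $0<\nu<1$. On $\mathbb R^d\setminus\{0\}$ there exist a smooth skew-symmetric matrix field $\Psi^\circ$, homogeneous of degree $0$, and smooth functions $u^\circ,z^\circ$, homogeneous of degree $\nu$, such that $\mathbf b^\circ:=\operatorname{div}\Psi^\circ$ satisfies*

$$
-\alpha\Delta u^\circ+\mathbf b^\circ\cdot\nabla u^\circ=0,\qquad-\alpha\Delta z^\circ-\mathbf b^\circ\cdot\nabla z^\circ=0 .
$$

*Moreover, $\int(\mathbf h^\circ\cdot\nabla u^\circ)z^\circ=1$ for some solenoidal $\mathbf h^\circ\in C_c^\infty(\{0<|x|<2\})^d$.*

*Proof.* Write $x=ry$ with $|y|=1$, and let $W(y):=y_2^2-y_1^2$, so that $\Delta_SW=-2dW$ on the sphere. For $\kappa\ge0$, the field

$$
\mathbf b^\circ:=\frac{\alpha\kappa}r\big(2d\,W\,y+(d-2)\nabla_SW\big)
$$

is solenoidal. It equals $\operatorname{div}\Psi^\circ$ with $\Psi^\circ_{12}=-4\alpha\kappa y_1y_2$ if $d=2$, and with $\Psi^\circ_{ij}=b_i^\circ x_j-b_j^\circ x_i$ if $d=3$.

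The function $u^\circ=r^\nu f(y)$ solves the first equation exactly when

$$
-\Delta_Sf+\kappa(d-2)\nabla_SW\cdot\nabla_Sf+2d\kappa\nu Wf=\nu(\nu+d-2)f .
$$

The operator on the left is symmetric for the weight $e^{-\kappa(d-2)W}$. Its first Dirichlet eigenvalue on the half-sphere $\{y_1>0\}$ is

$$
\Lambda(\kappa)=\min_f\frac{\int(|\nabla_Sf|^2+2d\kappa\nu Wf^2)\,e^{-\kappa(d-2)W}}{\int f^2\,e^{-\kappa(d-2)W}} .
$$

This is continuous in $\kappa$, and $\Lambda(0)=d-1>\nu(\nu+d-2)$.

On the half-sphere, take a test function supported in $\{W\le-1/2\}$ and equal to $1$ on $\{W\le-3/4\}$. The weight is at most $e^{3\kappa(d-2)/4}$ where its gradient is non-zero, and at least this value on $\{W\le-3/4\}$. Hence $\Lambda(\kappa)\le C-d\kappa\nu$. So $\Lambda(\kappa)=\nu(\nu+d-2)$ for some $\kappa$. Let $f$ be the positive eigenfunction, extended oddly in $y_1$. The extension is a smooth solution because $W$ is even in $y_1$.

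Exchanging $x_1$ and $x_2$ changes the sign of $W$, and so transforms $\mathbf b^\circ$ into $-\mathbf b^\circ$. Thus the function $z^\circ$ obtained from $u^\circ$ by this exchange solves the second equation.

At $e_1=(1,0,\dots)$ we have $\partial_1u^\circ>0$ and $\partial_1z^\circ=0$, while $\partial_2z^\circ>0$ by Hopf's lemma. For a non-zero bump function $\psi\ge0$ concentrated near $e_1$, the field $\mathbf h^\circ$ with non-zero components $h_1^\circ=\partial_2\psi$ and $h_2^\circ=-\partial_1\psi$ therefore satisfies

$$
\int(\mathbf h^\circ\cdot\nabla u^\circ)z^\circ=-\int\psi\,(\partial_1u^\circ\partial_2z^\circ-\partial_2u^\circ\partial_1z^\circ)\neq0 .
$$

It remains to normalize $\mathbf h^\circ$. □

**Theorem 12.** *Let $p\ge1$ and $k\ge1$ violate (1), and let $I\subset(0,T)$ be an open interval. There exist $\mathbf b\in\mathbf L^p_\sigma$ of arbitrarily small norm and data satisfying Assumption 1, with $\Sigma_0$ and $F$ of finite rank and $G=0$, such that for every $\rho>0$*

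$$
\sup\Big\{|D^k\Sigma(\mathbf c)[\mathbf h,\dots,\mathbf h]|_{L^1(I;\mathscr I_1)}:\ \mathbf c,\mathbf h\in\mathcal B,\ |\mathbf c-\mathbf b|_p<\rho,\ |\mathbf h|_p\le1\Big\}=\infty .
$$

*Consequently, $\Sigma|_{\mathcal B}$ has no $C^{k-1,1}$ extension with values in $L^1(I;\mathscr I_1)$ to any neighbourhood of $\mathbf b$ in $\mathbf L^p_\sigma$.*

*Proof.* Since (1) fails, there are $d\in\{2,\dots,\ell\}$ and $\nu\in(0,1)$ with

$$
a:=d-2+2\nu<k(d/p-1). \tag{17}
$$

In particular $p<d$. Assume $0\in\Omega$ and write $x=(x',x'')$ with $x'\in\mathbb R^d$. The variable $x''$ is absent if $d=\ell$. The objects of Lemma 11 are regarded as functions of $x'$, completed by zero components.

*The flow.* Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $0$. Put $\Psi:=\chi\Psi^\circ\in L^\infty\cap W^{1,p}$ and $\mathbf b:=\operatorname{div}\Psi$. Dilating $\chi$ by a factor $\theta$ multiplies $|\mathbf b|_p$ by $\theta^{\ell/p-1}$, so this norm can be made arbitrarily small.

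Mollifying $\Psi$ gives fields $\mathbf b_n=\operatorname{div}\Psi_n\in\mathcal B$ with $\mathbf b_n\to\mathbf b$ in $L^p$, and $\Psi_n\to\Psi$ boundedly a.e. along a subsequence. We have $\langle A_{\mathbf b_n}u,z\rangle=((\alpha+\Psi_n)\nabla u,\nabla z)$. Define $A\in\mathscr L(V,V^*)$ by the same formula with $\Psi$.

*The data.* Let $\zeta\in C_c^\infty(\mathbb R^d)$ equal $1$ on $\{|x'|\le2\}$. Let $\xi(x'')\ge0$ be a bump function with small support and $\int\xi^3=1$; if $d=\ell$, put $\xi=1$. Set

$$
u_\varepsilon:=\zeta(x'/\varepsilon)\,\xi\,u^\circ,\qquad z_\varepsilon:=\zeta(x'/\varepsilon)\,\xi\,z^\circ,\qquad\mathbf h_\varepsilon:=\varepsilon^{-1}\xi\,\mathbf h^\circ(x'/\varepsilon).
$$

Fix $\varepsilon_0$ so that all supports lie in the interior of $\{\chi=1\}$ for $\varepsilon\le\varepsilon_0$. Then $\mathbf h_\varepsilon\in\mathcal B$, and scaling gives

$$
|u_\varepsilon|_V+|z_\varepsilon|_V\le C\varepsilon^{a/2},\qquad|\mathbf h_\varepsilon|_p=C\varepsilon^{d/p-1},\qquad(\mathbf h_\varepsilon\cdot\nabla u_\varepsilon,z_\varepsilon)=\varepsilon^a. \tag{18}
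$$

By Lemma 11, $Au_{\varepsilon_0}$ and $A^*z_{\varepsilon_0}$ are bounded functions off $\{x'=0\}$. That set has zero $H^1$-capacity, so both belong to $L^2(\Omega)$.

Choose $\varphi\in C_c^\infty(\Omega\setminus\operatorname{supp}\chi)$ with $|\varphi|_2=1$, and $\eta\in C_c^\infty(I)$ with $\int\eta=1$. Identify Hilbert-Schmidt operators with their kernels, and put

$$
U_\varepsilon:=u_\varepsilon\otimes\varphi+\varphi\otimes u_\varepsilon,\qquad Z_\varepsilon(t):=\eta(t)\,z_\varepsilon\otimes\varphi,\qquad U:=U_{\varepsilon_0},\qquad Z:=Z_{\varepsilon_0}.
$$

Let $\mathcal V$ be the space of kernels in $H^1(\Omega\times\Omega)$ that belong to $V$ in each variable. On it define

$$
\mathcal A:=A\otimes1+1\otimes A,\qquad\mathcal P:=P(\mathbf h_\varepsilon)\otimes1+1\otimes P(\mathbf h_\varepsilon).
$$

The operator $\mathcal P$ is skew-symmetric, and $\langle(\mathcal A+\sigma\mathcal P)K,K\rangle=\alpha|\nabla K|_2^2$ for all $\sigma\in\mathbb R$. Our choice of cut-offs gives

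$$
\mathcal PU=\mathcal PU_\varepsilon,\qquad\mathcal PZ=\mathcal PZ_\varepsilon. \tag{19}
$$

Take $\Sigma_0:=U$, $F:=\mathcal AU$ and $G:=0$. Both $\Sigma_0$ and $F$ are self-adjoint, of finite rank and independent of $\varepsilon$. For $G=0$, equation (R) is linear in $(\Sigma_0,F)$. It is thus enough to prove the assertion for these signed data, since it then holds for their positive parts or for their negative parts.

*A bounded function with a large slope.* Let $w_\sigma$ solve

$$
w'+(\mathcal A+\sigma\mathcal P)w=-\sigma\mathcal PU,\qquad w(0)=0 .
$$

The function $\mu(\sigma):=\int_I(w_\sigma,-Z'+\mathcal A^*Z)\,dt$ is real analytic, by the Neumann series used in Proposition 3. Integration by parts gives

$$
\mu(\sigma)=-\sigma\int_I\langle\mathcal P(U+w_\sigma),Z\rangle\,dt .
$$

Hence $\mu'(0)=-\varepsilon^a$ by (18) and (19).

By (19) and skew-symmetry, we may replace $Z$ by $Z_\varepsilon$ in the last display, and therefore also in the definition of $\mu$. Again by (19), $y:=w_\sigma+U_\varepsilon$ solves

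$$
y'+(\mathcal A+\sigma\mathcal P)y=\mathcal AU_\varepsilon,\qquad y(0)=U_\varepsilon .
$$

The data of this problem do not involve $\sigma$. The energy estimate gives $|w_\sigma|_{L^2(0,T;\mathcal V)}\le C\varepsilon^{a/2}$, and so

$$
|\mu(\sigma)|\le C\varepsilon^a\qquad\text{for all }\sigma\in\mathbb R .
$$

*Conclusion.* The kernel of $\Sigma(\mathbf b_n+\sigma\mathbf h_\varepsilon)$ solves $K'+(\mathcal A_n+\sigma\mathcal P)K=F$ with $K(0)=U$, where $\mathcal A_n$ is built from $\Psi_n$. The energy estimate and dominated convergence show that it tends to $U+w_\sigma$ in $L^2(0,T;\mathcal V)$. Moreover, pairing with $-Z'+\mathcal A^*Z$ is a bounded functional on $L^1(I;\mathscr I_1)$ that does not depend on $\varepsilon$.

Suppose the supremum in the theorem is finite for some $\rho$, and fix $L>0$. For small $\varepsilon$ and large $n$, the fields $\mathbf b_n+\sigma\mathbf h_\varepsilon$ with $0\le\sigma\le L$ lie within distance $\rho$ of $\mathbf b$. Passing to the limit in $k$-th divided differences gives $|\mu^{(k)}|\le C\varepsilon^{k(d/p-1)}$ on $[0,L]$.

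Taylor's formula and the equivalence of norms on polynomials give the Landau-Kolmogorov inequality

$$
|\mu'(0)|\le C_k\Big(L^{-1}\sup_{[0,L]}|\mu|+L^{k-1}\sup_{[0,L]}|\mu^{(k)}|\Big).
$$

Thus $1\le CL^{-1}+CL^{k-1}\varepsilon^{k(d/p-1)-a}$, with $C$ independent of $L$ and $\varepsilon$. By (17), letting $\varepsilon\to0$ and then $L\to\infty$ gives a contradiction. □

For $p\ge2$ and bounded $F$, Lemma 9 bounds the first derivative at time $t$ by $Ct^{-\gamma}|\mathbf h|_p$. This rate cannot be improved.

**Proposition 13.** *Let $1\le p<\ell$, $0\le\gamma'<\gamma$ and $F=G=0$. For some non-negative $\Sigma_0\in\mathscr I_1$,*

$$
\sup\big\{t^{\gamma'}|(D\Sigma(\mathbf 0)\mathbf h)(t)|_{\mathscr I_1}:\ 0<t\le T,\ \mathbf h\in\mathcal B,\ |\mathbf h|_p\le1\big\}=\infty .
$$

*In particular, for $p<\ell$, Fréchet differentiability at $\mathbf 0$ from the $L^p$ norm into $C([0,T];\mathscr I_1)$ fails in general.*

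*Proof.* Assume $0\in\Omega$. Take $\phi$ and a solenoidal $\mathbf h$, both smooth and supported near $0$, with $|\phi|_2=1$ and $\mathbf h\cdot\nabla\phi\not\equiv0$. Put

$$
\phi_\varepsilon:=\varepsilon^{-\ell/2}\phi(\cdot/\varepsilon),\qquad\mathbf h_\varepsilon:=\varepsilon^{-1}\mathbf h(\cdot/\varepsilon),\qquad f_\varepsilon:=\mathbf h_\varepsilon\cdot\nabla\phi_\varepsilon .
$$

Then $|f_\varepsilon|_2=c\,\varepsilon^{-2}$ with $c>0$. Let $u_0,u_1$ correspond to $(\mathbf 0,\mathbf h_\varepsilon,\phi_\varepsilon)$. Since $S_{\mathbf 0}$ is contractive on $L^2$ and on $V$,

$$
|u_0(s)-\phi_\varepsilon|_2+\varepsilon|u_0(s)-\phi_\varepsilon|_V\le Cs\varepsilon^{-2},\qquad|S_{\mathbf 0}(s)f_\varepsilon-f_\varepsilon|_2\le Cs\varepsilon^{-4}.
$$

Duhamel's formula gives $|u_1(t)+tf_\varepsilon|_2\le Ct^2\varepsilon^{-4}$. So at $t_\varepsilon=\theta\varepsilon^2$, with $\theta$ small and fixed, both $|u_0|_2$ and $|u_1|_2$ are bounded below.

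For $\Sigma_0=\phi_\varepsilon\otimes\phi_\varepsilon$ the derivative is $u_0\otimes u_1+u_1\otimes u_0$, whose norm is at least $|u_0|_2|u_1|_2$. Also $|\mathbf h_\varepsilon|_p=Ct_\varepsilon^\gamma$. Hence the linear maps

$$
\Sigma_0\mapsto t_\varepsilon^{\gamma'}|\mathbf h_\varepsilon|_p^{-1}(D\Sigma(\mathbf 0)\mathbf h_\varepsilon)(t_\varepsilon)
$$

have unbounded norms on the self-adjoint part of $\mathscr I_1$. The uniform boundedness principle provides one $\Sigma_0$ on which they are unbounded. Its positive or its negative part has the required property. □

## 5 The Optimization Problem

We keep Assumption 1 on $\Sigma_0$ and $F$, and add the following.

**Assumption 2.** *The set $\Gamma_{\rm ad}$ is non-empty and compact, and $\hat x\mapsto G_{\hat x}\in\mathscr G$ is continuous with non-negative values. Further, $\mathbf v\in\mathbf L^2_\sigma$, and $\mathcal U\subset\mathbf L^2_\sigma$ is non-empty with $M:=\sup_{\mathbf h\in\mathcal U}|\mathbf h|_2<\infty$.*

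Let $\mathbf g(\mathbf b,G)\in\mathbf L^2_\sigma$ be the Riesz representative of $D_{\mathbf b}\mathcal J(\mathbf b,G)$. For $\mathbf b\in\mathcal B$, let $\mathbf g_G(\mathbf b,G)\in\mathscr L(\mathscr G,\mathbf L^2_\sigma)$ represent the mixed derivative.

Apply (14) with $p=k=2$ along segments, which preserve the non-negativity of $G$. It shows that $\mathcal J$, $\mathbf g$ and $\mathbf g_G$ are Lipschitz in $(\mathbf b,G)$ for $G\ge0$ in bounded sets, and that

$$
|\mathbf g(\mathbf b,G')-\mathbf g(\mathbf b,G)-\mathbf g_G(\mathbf b,G)(G'-G)|_2\le C|G'-G|_{\mathscr G}^2. \tag{20}
$$

By density these facts extend to all $\mathbf b\in\mathbf L^2_\sigma$. We abbreviate $\mathbf g(\hat x):=\mathbf g(\mathbf v,G_{\hat x})$, so that $J_2(\hat x)=\sup_{\mathbf h\in\mathcal U}(\mathbf g(\hat x),\mathbf h)$.

**Theorem 14.** *Problem $(\mathbb P)$ has a solution, and $J_{\rm wc}$ attains its minimum on $\Gamma_{\rm ad}$. With $C$ independent of $\mathbf v$ and $\mathcal U$,*

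$$
|J_{\rm wc}-J_1-J_2|\le CM^2\quad\text{on }\Gamma_{\rm ad}.
$$

*Hence every solution $\hat x^*$ of $(\mathbb P)$ with $\lambda=1/2$ satisfies $J_{\rm wc}(\hat x^*)\le\min J_{\rm wc}+2CM^2$.*

*Proof.* The Lipschitz bounds are uniform in $\mathbf h\in\mathcal U$. So $J_1$, $J_2$ and $J_{\rm wc}$ are continuous on the compact set $\Gamma_{\rm ad}$. The estimate follows from (16) by taking traces and then the supremum over $\mathcal U$. □

We turn to the question on $J_2$ raised in [11, Section 7]. Call $\mathcal U$ *strictly convex* if it is convex and the midpoint of any two distinct elements lies in $\theta\mathcal U$ for some $\theta\in(0,1)$. The energy ball is closed, symmetric and strictly convex. So is the ball of solenoidal fields tangent to the wall in the norm $|\cdot|_{H^1}+|\cdot|_\infty$, the type of ball used in [11]. The proof below is Danskin's argument [6], which (20) makes applicable.

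**Theorem 15.** *Let $\hat x\mapsto G_{\hat x}\ge0$ be $C^1$ from an open set $O$ of locations into $\mathscr G$. Let $\mathcal U\subset\mathbf L^2_\sigma$ be bounded, closed, symmetric and strictly convex. Then $\mathbf g\in C^1(O;\mathbf L^2_\sigma)$ and the following hold.*

*(a) On $\{J_2>0\}$ the maximizer $\mathbf h_{\hat x}\in\mathcal U$ is unique, and $J_2$ is $C^1$ with $J_2'(\hat x)e=(\mathbf g'(\hat x)e,\mathbf h_{\hat x})$.*

*(b) At a zero $\hat x$ of $J_2$, the function $J_2$ is differentiable if and only if $\mathbf g'(\hat x)e\perp\mathcal U$ for every direction $e$.*

*(c) $J_2^2$ is $C^1$ on all of $O$.*

*Proof.* The regularity of $\mathbf g$ follows from (20) and the continuity of $\mathbf g_G$. In particular $J_2$ is locally Lipschitz. Maximizers exist because $\mathcal U$ is weakly compact.

Let $J_2(\hat x)>0$. If there were two maximizers, their midpoint divided by $\theta$ would give a larger value. So the maximizer is unique, and weak compactness yields $\mathbf h_{\hat y}\rightharpoonup\mathbf h_{\hat x}$ as $\hat y\to\hat x$. Part (a) now follows from

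$$
(\mathbf g(\hat y)-\mathbf g(\hat x),\mathbf h_{\hat x})\le J_2(\hat y)-J_2(\hat x)\le(\mathbf g(\hat y)-\mathbf g(\hat x),\mathbf h_{\hat y}).
$$

If $J_2(\hat x)=0$, then $\mathbf g(\hat x)\perp\mathcal U$ by symmetry. Therefore

$$
J_2(\hat x+e)=\sup_{\mathbf h\in\mathcal U}(\mathbf g'(\hat x)e,\mathbf h)+o(|e|).
$$

The supremum is even and positively homogeneous in $e$, so it is linear only if it vanishes. This proves (b).

At a zero, $J_2^2(\hat x+e)=O(|e|^2)$. On $\{J_2>0\}$ the gradient $2J_2J_2'$ tends to zero as a zero is approached. This proves (c). □

Corners do occur, even with a smooth sensor.

**Example 16.** Let $\Omega=(0,\pi)\times(0,1)^{\ell-1}$ and $\partial\Omega_D=\partial\Omega\cap\{x_1\in\{0,\pi\}\}$. Take $\mathbf v=\mathbf 0$, $F=0$ and $\Sigma_0=\phi\otimes\phi$ with $\phi=\sqrt{2/\pi}\,\sin x_1$. Use one sensor with $R_1=1$ and kernel $K=\cos(x_1-\hat x_1)$. Let $\mathcal U$ be either of the two balls above.

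With $u=S_{\mathbf h}(\cdot)\phi$, the solution of (R) is

$$
\Sigma(t)=\frac{u(t)\otimes u(t)}{n(t)},\qquad n(t):=1+\int_0^t(u(s),K)^2\,ds .
$$

At the baseline, $u_0(t)=e^{-\alpha t}\phi$. By (8) and Lemma 1, $(u_1(t),\phi)=0$ for every $\mathbf h\in\mathcal B$. Hence, with $n$ evaluated at the baseline,

$$
(\mathbf g(\hat x),\mathbf h)=-2\int_0^T\frac{e^{-2\alpha t}}{n(t)^2}\int_0^t(u_0(s),K)\,(u_1(s),K)\,ds\,dt .
$$

Write $\hat x_1=\pi/2+\theta$, so that $K=\cos\theta\sin x_1-\sin\theta\cos x_1$. At $\theta=0$ we get $\mathbf g=\mathbf 0$ and $J_2=0$. For the constant field $\mathbf h=(1,0,\dots)\in\mathcal B$,

$$
(u_1(s),K)=\sqrt{2/\pi}\,\sin\theta\int_0^se^{-\alpha\tau}\big(S_{\mathbf 0}(s-\tau)\cos x_1,\cos x_1\big)\,d\tau .
$$

The integral is positive because $S_{\mathbf 0}$ is positive definite. Thus $(\mathbf g(\hat x),\mathbf h)=-c(\theta)\sin\theta\cos\theta$ with $c$ continuous and positive. It follows that $J_2\ge c'|\theta|$ near $\theta=0$ for some $c'>0$, so $J_2$ is not differentiable there.

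## 6 Conclusion and future work

Condition (1) gives the order of differentiability of the filter covariance with respect to the flow, under (A) at the planar endpoint for $k\ge3$. Finite energy is the weakest Lebesgue assumption under which the dependence is locally Lipschitz for all data, and it already gives a globally Lipschitz derivative. This is enough to pose and solve the robust placement problem and to bound its distance from the full min-max problem.

Theorem 12 concerns the operator-valued map and suitably chosen data. It does not exclude higher smoothness at particular flows, or for the scalar cost $\mathcal J$. These questions remain open, as do the necessity of (A) and the corresponding exponents for time-dependent flows.
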